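# Tight Bounds for Approximate Range Counting Under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Yi showed that differentially private range counting in constant dimensions has polylogarithmic error if points near the boundary of the range may be counted either way. Their upper and lower bounds differ in the dependence on the number of points $n$, the grid size $u$, and the fuzziness $\alpha$. We improve both sides. The new bounds match up to a constant factor in all parameters at once, unless $\alpha$ is very small or, for $\delta>0$, $u$ exceeds every fixed tower of exponentials in $\varepsilon/\delta$. In particular, the cost of locating the points in the grid adds to the cost of fuzziness, whereas previously the two were multiplied. The optimal dependence on $\alpha$ is $\alpha^{-d/2}/\log(1/\alpha)$ for $d\ge2$, and $(\alpha\log(1/\alpha))^{-1/2}$ for $d=1$.

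## 1 Introduction

A basic task in differential privacy (DP) [13] is to publish a synopsis of a point set from which the number of points in a query range can be estimated. We consider a multiset $P$ of at most $n$ points in $\mathcal U=[u]^d$, where $d$ is a constant. For exact ranges, even halfplanes force an error polynomial in $n$ [23].

Huang and Yi [20] avoided this barrier by using the approximate queries of Arya and Mount [2]. Let $Q\subseteq\mathbb R^d$ be any range of diameter $0<w<\infty$, and let $0<\alpha<1$. The inner range $Q^-_\alpha$ consists of the points at distance at least $\alpha w$ from the complement of $Q$. The outer range $Q^+_\alpha$ consists of the points within distance $\alpha w$ of $Q$. Every number between $|P\cap Q^-_\alpha|$ and $|P\cap Q^+_\alpha|$ is a *valid* answer, and the error of an answer is its distance to the nearest valid one. A synopsis *has error $\kappa$* if, for every $P$ and every fixed $Q$, its answer has error at most $\kappa$ with probability at least $2/3$. We ask for the smallest $\kappa$ achievable under $(\varepsilon,\delta)$-DP.

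### 1.1 Previous work

Under pure DP ($\delta=0$), Huang and Yi [20] obtain error $O(\varepsilon^{-1}\alpha^{-d/2}\log u)$. Their main result is an $(\varepsilon,\delta)$-DP BBD-tree with error
$$O\Big(\varepsilon^{-1}\big(\alpha^{-d}(\log\tfrac n\delta+\log\log u)+\log^{1.5}n\big)\Big).\tag{1}$$
They prove lower bounds of $\Omega(\varepsilon^{-1}\log u)$ for pure DP and, for a range of positive $\delta$, of $\Omega(\varepsilon^{-1}\log^*u\log\frac1\delta)$. These lower bounds do not involve $\alpha$, and they apply only to synopses that are accurate on all queries simultaneously. Later work on approximate range counting [1, 3] addresses high dimensions and has error polynomial in $n$.

Several related problems are better understood. Thresholds over a large ordered domain can be released by first partitioning the domain privately [10, 14], and the dependence on the domain size is then $\tilde O(\log^*u)$ [12]. Quadtree cells are intervals in a suitable order, so this already reduces the $\log\log u$ in (1). However, the bias of the partition is then paid in each of the $\Theta(\alpha^{-d})$ cells of a query.

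For exact prefix sums, the binary tree mechanism was recently shown to be optimal [4, 19]. In particular, its root mean squared error $\varepsilon^{-1}\log^{1.5}(\varepsilon n)$ cannot be improved when $\delta\le1/n$ [19]. Private counts of individual tree nodes are studied in [8, 17], and the detection of heavy nodes in [6, 22].

### 1.2 Our results

Logarithms are binary, and $\log^{(j)}$ is the $j$-fold iterated logarithm. We write
$$N=\min\{\varepsilon n,u\},\qquad L=\log N,\qquad \lambda=\log\Big(2+\min\Big\{N,\frac{\log u}{L}\Big\}\Big),$$
$$\psi(\alpha)=\begin{cases}\alpha^{-d/2}/\log(1/\alpha),& d\ge2,\\ \big(\alpha\log(1/\alpha)\big)^{-1/2},& d=1.\end{cases}$$

**Theorem 1.1.** *Let $0<\varepsilon\le1$ and $0\le\delta\le1/n$. Let $N$ exceed a sufficiently large constant, and let $2^{-\sqrt L}\le\alpha\le1/4$. Suppose that $\delta=0$, or that $\log^{(j)}u\le\log(\varepsilon/\delta)$ for a constant $j$. Then the optimal error of $(\varepsilon,\delta)$-DP $\alpha$-approximate range counting is*
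$$\Theta\Big(\min\Big\{n,\ \frac1\varepsilon\Big(\min\{\log u,\log\tfrac\varepsilon\delta\}+L\sqrt\lambda+L\,\psi(\alpha)\Big)\Big\}\Big),$$
*where $\log(\varepsilon/0)=\infty$.*

Under pure DP this is $\Theta(\varepsilon^{-1}(\log u+L\psi(\alpha)))$, capped at $n$. For an example with $\delta>0$, take $\varepsilon=1$, $\delta=n^{-2}$ and $u=n^{\log n}$. Then (1) is $O(\alpha^{-d}\log n+\log^{1.5}n)$, while the optimum is $\Theta(\psi(\alpha)\log n+\log n\sqrt{\log\log n})$.

We give two synopses, and their guarantees need neither the lower limit on $\alpha$ nor the condition on $u$.

- The first (Theorem 3.1) receives $\alpha$ at query time, as in [20]. It improves both upper bounds of [20], but has $\alpha^{-d/2}$ in place of $\psi(\alpha)$.
- The second (Theorem 3.2) is built for a given $\alpha$ and attains $\psi(\alpha)$.

The second synopsis rests on a dichotomy. If the boundary of $Q$ passes near many points, then the interval of valid answers is long, and a rough estimate can be moved into it. Otherwise, $Q$ does not cut any connected dense region, so each such region needs only one noisy count. Separating dense regions uses up volume, and an isoperimetric inequality limits how often this can happen around any one point.

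Three limitations remain. First, for $N^{-\Omega(1)}\le\alpha<2^{-\sqrt L}$ our bounds may differ by a factor of $\log(1/\alpha)$, and for unrestricted $u$ the upper bound has an additive interior point term that we do not match. Second, the lower bound in $\alpha$ uses unions of boxes, so it does not apply to convex ranges. Third, our synopses have size $\mathrm{poly}(n,\log u,1/\alpha)$, while the BBD-tree has linear size.

## 2 Preliminaries

We assume that $u$ is a power of two, $\varepsilon\le1$, $N\ge2$, and that the failure probability satisfies $0<\beta\le1/3$. We also assume $\delta\le1/n$; in the upper bounds, a larger $\delta$ can be replaced by $1/n$. The bound $n$ on $|P|$ is public. Privacy will hold even if $P$ violates it, so a noisy count can supply $n$ as in [20]. Hidden constants may depend on $d$. We write $\mathrm{count}(A)=|P\cap A|$.

### 2.1 Differential privacy

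**Definition 2.1.** *A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(P)\in O]\le e^\varepsilon\Pr[\mathcal M(P')\in O]+\delta$ for every event $O$, whenever $P$ and $P'$ differ by the insertion or deletion of one point.*

We use the following standard facts. See [15] for (a)–(d), [5] for (e), and [11] for (f).

**Theorem 2.1.**

(a) *Privacy parameters add up under adaptive composition.*

(b) *Releasing $\mathrm{count}(F)+\mathrm{Lap}(b_F)$ independently for all sets $F$ of a fixed family is $(\varepsilon,0)$-DP if $\sum_{F\ni x}1/b_F\le\varepsilon$ for all $x\in\mathcal U$.*

(c) *If $\mathcal M$ is $(\varepsilon,\delta)$-DP, $P$ and $P'$ differ by $m$ points, and $0\le f\le1$, then*
$$\mathsf Ef(\mathcal M(P))\le e^{\varepsilon m}\big(\mathsf Ef(\mathcal M(P'))+\delta\min\{m,1/\varepsilon\}\big).$$

(d) *AboveThreshold adds $\mathrm{Lap}(2/\varepsilon)$ to a threshold and $\mathrm{Lap}(4/\varepsilon)$ to each count in a sequence. It reports the index of the first noisy count, if any, that reaches the noisy threshold. It is $(\varepsilon,0)$-DP.*

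(e) *Keeping each point independently with probability $p$ and then running an $(\varepsilon,\delta)$-DP mechanism is $(p(e^\varepsilon-1),p\delta)$-DP.*

(f) *A sum of independent variables $\mathrm{Lap}(b_i)$ has absolute value $O\big((\sum_ib_i^2)^{1/2}\log\frac1\beta\big)$ with probability at least $1-\beta$.*

An *interior point* of a multiset in an ordered domain is any element between its minimum and its maximum, inclusive. Let $\mathrm{IP}(\gamma)$ be the least input size for which some algorithm finds an interior point in a domain of size $u^d$ with probability $1-\gamma$, while being $(1,\gamma)$-DP under the replacement of one element.

**Theorem 2.2** ([7, 12]). *For every constant $j$, $\mathrm{IP}(\gamma)=O(\log\frac1\gamma+\log^{(j)}u)$. Also, $\mathrm{IP}(\gamma)=O\big(\log^*u\cdot\log^2\frac{\log^*u}{\gamma}\big)$.*

The first bound is the quasi-concave optimization algorithm of [7] with recursion depth $j$. The second is from [12].

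### 2.2 The quadtree

Halve $\mathcal U$ along the $d$ coordinates in cyclic order until single points remain. This gives a binary tree of height $h=d\log u$, whose nodes we call *cells*. We order $\mathcal U$ by reading the leaves from left to right. In the upper bounds, *interval* always refers to this order. Every cell is an interval.

The cells of depth $di$ are the *cubes of level $i$*. They have side $u/2^i$ and form a grid $[2^i]^d$. Two of them *touch* if their positions in this grid differ by at most one in every coordinate, so a cube touches itself. They are *adjacent* if their positions are at $\ell_1$-distance one. Connectivity refers to adjacency.

**Theorem 2.3** ([9]). *If $v\subseteq[q]^d$ and $1\le|v|\le q^d/2$, then $\Omega(|v|^{1-1/d})$ elements of $[q]^d\setminus v$ are adjacent to $v$.*

## 3 Approximate range counting

We first publish a small set of markers that shows roughly where $P$ lies (Section 3.1). The markers then determine which noisy counts are released. Section 3.2 handles single cells, Section 3.3 gives the first synopsis, and Section 3.4 gives the second.

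### 3.1 Markers

Let $\gamma=\beta\delta/(6\varepsilon)$, and put
$$\tau=\varepsilon^{-1}\min\Big\{\log\frac u\beta,\ \mathrm{IP}(\gamma)+\log\frac1\gamma\Big\},$$
where the second option is omitted if $\delta=0$. The following lemma is a variant of the private partitions in [10, 14]. It is proved in Appendix A.

**Lemma 3.1.** *There is an $(\varepsilon/3,\delta)$-DP algorithm that outputs a set $S\subseteq\mathcal U$ of markers such that, with probability at least $1-\beta/2$,*

(M1) *every interval without a marker contains $O(\tau)$ points of $P$;*

(M2) *every interval with $j$ markers contains at least $(j-2)/\varepsilon$ points of $P$.*

Property (M2) implies $|S|\le\varepsilon n+2$. If the output is larger, we replace it by $\emptyset$. When $S=\emptyset$ we answer every query with 0. We may therefore assume that $S\neq\emptyset$ and $\log|S|=O(L)$.

Write $\mathrm{mk}(A)=|S\cap A|$. A cell is *marked* if it contains a marker. The *heavy* child of a cell is the one with more markers, with ties going to the left. The other child is *light*, and it has at most half of its parent's markers. The edges to heavy children partition the tree into *heavy paths*.

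### 3.2 Counting a single cell

The *core* of a marked cell $c$ is the smallest cell containing $S\cap c$. It is reached from $c$ through heavy children, and it is either a leaf or has two marked children. The rest of $c$ consists of at most two intervals without markers. So under (M1), the counts of $c$ and of its core differ by $O(\tau)$.

To count cores, we place weighted search trees on the heavy paths. This device goes back to Sleator and Tarjan [24]; heavy paths were used for private counting in [8].

**Lemma 3.2.** *There is a family of subsets of $\mathcal U$, determined by $S$, such that each point lies in $O(L)$ members and each core is a disjoint union of $O(\lambda)$ members.*

*Proof.* Let $b=\lceil h/L\rceil$. Put two cores in the same *segment* if they lie on the same heavy path and have the same value of $\lfloor\mathrm{depth}/b\rfloor$. Consider a segment $c_1\supset\dots\supset c_m$. Let $R_i=c_i\setminus c_{i+1}$ for $i<m$, and $R_m=c_m$. Each $R_i$ contains a marker. Hence $m\le\min\{b,|S|\}$ and $\log m=O(\lambda)$. Define probabilities
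$$p_i=\frac12\Big(\frac{\mathrm{mk}(R_i)}{\mathrm{mk}(c_1)}+\frac1m\Big).$$
By [18], there is an ordered binary tree with leaves $R_1,\dots,R_m$ in which $R_i$ has depth at most $\log(1/p_i)+2$. For each node of this tree, add the union of the leaves below it to the family. Then $c_i=R_i\cup\dots\cup R_m$ is a disjoint union of at most $\log m+4$ members.

Now fix a point $x$. Among the marked cells containing $x$, the heavy path changes at most $\log|S|$ times, and $\lfloor\mathrm{depth}/b\rfloor$ changes at most $L$ times. So the cores containing $x$ belong to $O(L)$ segments. A segment with $x\in R_i$ contributes at most $\log(\mathrm{mk}(c_1)/\mathrm{mk}(R_i))+4$ members containing $x$. The top core of the next such segment lies inside $R_i$: this is clear if $i=m$, and otherwise that core lies in the light child of $c_i$. The logarithms therefore telescope to at most $\log|S|$, and the total is $O(L)$. □

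We release the count of each member with noise $\mathrm{Lap}(O(L/\varepsilon))$, at privacy cost $\varepsilon/6$. For a marked cell $c$, let $\mathrm{est}(c)$ be the sum of the noisy counts that make up its core. For an unmarked cell, let $\mathrm{est}(c)=0$. Under (M1), $\mathrm{est}(c)-\mathrm{count}(c)$ is a bias of size $O(\tau)$ plus a sum of $O(\lambda)$ independent noises of scale $O(L/\varepsilon)$.

### 3.3 Query procedure

Let $J=\min\{h,\lceil2\log(\varepsilon n)\rceil\}=O(L)$. Consider every internal cell that is marked, or is fewer than $J$ edges below a marked cell. We release the count of its light child. A point lies in at most $\log|S|+1$ of these children whose parent is marked, and in at most $J$ others. Thus noise $\mathrm{Lap}(O(L/\varepsilon))$ again gives privacy cost $\varepsilon/6$. This completes the first synopsis, which does not depend on $\alpha$.

Given $Q$ and $\alpha$, set
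$$k=\lceil\log(6\sqrt d/\alpha)\rceil,\qquad K=2^{dk}=\Theta(\alpha^{-d}).$$
Let $a$ be the largest number in $\{1,2,4,\dots,u\}$ with $3a\sqrt d\le\alpha w$, or let $a=1$ if there is none. Let $i$ be the level whose cubes have side $a$. Let $A$ be the union of the level-$i$ cubes that contain a grid point of $Q$. Then $Q\cap\mathcal U\subseteq A\subseteq Q_\alpha^+$, so $\mathrm{count}(A)$ is a valid answer.

The *frames* for level $i$ are the cubes of level $\max\{0,i-k\}$. A frame consists of at most $K$ cubes of level $i$. It is either all of $\mathcal U$ or has side $2^ka\ge w$. Hence $A$ meets at most $2^d$ frames.

If $d\min\{i,k\}>J$, then $K\ge(\varepsilon n)^2$, and we answer 0. This is within $n\le\sqrt K/\varepsilon$ of $\mathrm{count}(A)$. Otherwise we add up estimates of $\mathrm{count}(A\cap B)$ over the frames $B$ that meet $A$. For an unmarked frame the estimate is 0.

Let $B$ be a marked frame. For a cell $v\subseteq B$ of depth at most $di$, let $\chi(v)=1$ if the level-$i$ cube reached from $v$ through heavy children lies in $A$, and let $\chi(v)=0$ otherwise. Writing $v'$ for the light child of $v$, we have
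$$\mathrm{count}(A\cap B)=\chi(B)\,\mathrm{count}(B)+\sum_v\big(\chi(v')-\chi(v)\big)\,\mathrm{count}(v'),\tag{2}$$
where $v$ ranges over the fewer than $K$ cells in $B$ of depth less than $di$. Indeed, $\chi$ does not change along heavy edges, so the contributions of a point $x\in B$ telescope to the indicator of $x\in A$. We evaluate (2) using $\mathrm{est}(B)$ and the noisy counts of the cells $v'$, all of which have been released.

**Theorem 3.1.** *This synopsis is $(\varepsilon,\delta)$-DP. For every $\alpha$ and $Q$, with probability at least $1-\beta$, its answer is within*
$$\kappa_0=O\Big(\tau+\frac L\varepsilon\big(\sqrt\lambda+\alpha^{-d/2}\big)\log\frac1\beta\Big)$$
*of the valid answer $\mathrm{count}(A)$.*

*Proof.* By composition, the synopsis is in fact $(2\varepsilon/3,\delta)$-DP. Fix a marker set satisfying (M1) and (M2). In each of the at most $2^d$ frames, the bias is $O(\tau)$. The noise in a frame is a signed sum of $O(\lambda+K)$ independent Laplace variables of scale $O(L/\varepsilon)$. Theorem 2.1(f) gives the stated bound with conditional probability at least $1-\beta/4$. □

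### 3.4 Optimal dependence on the fuzziness

Now fix $\alpha\le1/4$, and with it $k$, $K$ and $\kappa_0$. We keep the first synopsis and spend the remaining budget $\varepsilon/3$ on further counts.

**Pieces.** Let $W=\lceil2\varepsilon\kappa_0\rceil+2$. A cube is *dense* if it has at least $W$ markers. Under (M2), a dense cube contains at least $2\kappa_0$ points of $P$. A cube is *live* if it touches a dense cube of its own level.

Divide the positive levels into *epochs* $\{g+1,\dots,g+k\}$, for $g=0,k,2k,\dots$. Consider a level $i$ in the epoch that follows $g$, and a cube $G$ of level $g$. The connected components of the live level-$i$ cubes inside $G$ are called *clusters*. The *pieces* of level $i$ are the clusters together with the individual cubes that are not live. Since $g\ge\max\{0,i-k\}$, the pieces partition every frame for level $i$. At level 0, the only piece is $\mathcal U$.

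For a cluster $v$ in $G$, let $|v|$ be its number of cubes. Let $\partial v$ be the set of level-$i$ cubes in $G\setminus v$ that are adjacent to $v$; none of these is live. Each cube of $v\cup\partial v$ is within two grid positions, in every coordinate, of a dense cube. The level-$(i-1)$ cube containing it therefore touches a dense cube and is live. Since $v\cup\partial v$ is connected, for $i>g+1$ it lies inside a single cluster of level $i-1$, which we call the *parent* of $v$. For $i=g+1$ we take the parent to be $G$, treated as having size 1 and $\rho=1$. Define
$$\rho(v)=\rho(\mathrm{parent}(v))\Big(1+\frac{|\partial v|}{2d\,|v|}\Big),\qquad s_0(v)=\rho(v)\,|v|.$$
For a piece that is not a cluster, let $s_0(v)=1$. Thus a cluster inherits part of the volume that was discarded around it. The intuition comes from the dimension bounds for mean porous sets [21].

**Released counts.** Let $B$ be a marked frame for level $i$. Its *main* piece is the one containing the level-$i$ cube reached from $B$ through heavy children. For every other level-$i$ piece $v\subseteq B$, we release
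$$\mathrm{count}(v)+\mathrm{Lap}\Big(\frac{3\Delta}{\varepsilon}\sqrt{s(v)}\Big),\qquad s(v)=s_0(v)+K\,\frac{\mathrm{mk}(v)}{\mathrm{mk}(B)}.$$
Here $\Delta=\max_x\sum_{v\ni x}s(v)^{-1/2}$, where the sum is over the released pieces of all levels. These definitions depend on $P$ only through $S$.

**Queries.** Compute $a$, $i$ and $A$ as in Section 3.3, and distinguish two cases.

1. *Every level-$i$ piece is contained in $A$ or disjoint from $A$.* We add up one estimate for each marked frame $B$ meeting $A$. If the main piece of $B$ is outside $A$, the estimate is the sum of the noisy counts of the pieces in $A\cap B$. Otherwise it is $\mathrm{est}(B)$ minus the noisy counts of the pieces in $B\setminus A$.

2. *Some piece meets both $A$ and its complement.* This piece is a cluster, so it contains adjacent cubes $c\subseteq A$ and $c'\not\subseteq A$. Choose a dense cube $c^*$ touching $c$, and let $y$ be the answer of the first synopsis. We return $y-\kappa_0$ if $c^*\subseteq A$, and $y+\kappa_0$ otherwise.

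**Theorem 3.2.** *This synopsis is $(\varepsilon,\delta)$-DP. For every $Q$, with probability at least $1-\beta$, its error is*
$$O\Big(\tau+\frac1\varepsilon\Big(L\sqrt\lambda+L\,\psi(\alpha)+\alpha^{-d/2}\log\frac{\log(1/\beta)}{\alpha}\Big)\log\frac1\beta\Big).$$

*Proof.* Privacy follows from Theorem 2.1(a,b) and the definition of $\Delta$. For accuracy we need two lemmas. Let $\omega=1$ if $d\ge2$, and $\omega=\sqrt k$ if $d=1$.

**Lemma 3.3.** *(1) The level-$i$ pieces of a frame satisfy $\sum_vs_0(v)\le2K$. (2) The clusters that contain a given point and belong to a given epoch satisfy $\sum_vs_0(v)^{-1/2}=O(\omega)$.*

*Proof.* (1) The clusters with a given parent $z$ are disjoint. Their boundaries lie inside $z$ and avoid all clusters of their level, and a cube belongs to at most $2d$ boundaries. Therefore
$$\sum_{v:\,\mathrm{parent}(v)=z}s_0(v)=\rho(z)\sum_v\Big(|v|+\frac{|\partial v|}{2d}\Big)\le\rho(z)\,2^d|z|.$$
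By induction, the level-$i$ clusters in $G$ have total $s_0$ at most $2^{d(i-g)}$, which is the number of level-$i$ cubes in $G$. So the clusters of a frame contribute at most $K$. Its other pieces contribute at most $K$ as well.

(2) These clusters form a chain $v_1,v_2,\dots$ of length at most $k$, where $v_j$ has level $g+j$ and is the parent of $v_{j+1}$. Put $y_j=|\partial v_j|/(2d|v_j|)\le1$, $\rho_j=\rho(v_j)$ and $\rho_0=1$. Then
$$\rho_{j-1}^{-1/2}-\rho_j^{-1/2}=\rho_j^{-1/2}\big(\sqrt{1+y_j}-1\big)\ge\tfrac13\,y_j\rho_j^{-1/2},$$
and summing gives $\sum_jy_j\rho_j^{-1/2}\le3$.

The indices with $|v_j|>2^{dj}/2$ contribute at most $\sum_j\sqrt2\cdot2^{-dj/2}=O(1)$ to the sum in (2). For all other indices, Theorem 2.3 applied inside $G$ gives $|v_j|^{-1/d}=O(y_j)$.

If $d\ge2$, then $|v_j|^{-1/2}\le|v_j|^{-1/d}$. So $s_0(v_j)^{-1/2}=O(y_j\rho_j^{-1/2})$, and these terms sum to $O(1)$. If $d=1$, then $s_0(v_j)^{-1/2}=O(\sqrt{y_j/\rho_j})$. Since $\rho_j\ge1$, we have $\sum_jy_j/\rho_j\le3$, and Cauchy–Schwarz bounds the sum by $O(\sqrt k)$. ■

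**Lemma 3.4.** $\Delta=O(\omega L/k+k+\log W)$.

*Proof.* Fix a point $x$. Let $m_i$ be the number of markers in its level-$i$ cube, and put $m_i=m_0$ for $i<0$. The sequence $m_i$ is nonincreasing. Call level $i$ *charged* if the level-$i$ piece containing $x$ is released.

At a charged level, the frame is marked, so $m_{i-k}\ge1$. Moreover, the path from the frame to the level-$i$ cube of $x$ uses a light edge, and the first such edge leaves a marked cell. The path from the root to $x$ has at most $\log|S|+1$ light edges that leave marked cells. Each of them accounts for at most $k$ levels. Hence there are $O(kL)$ charged levels.

Call a charged level *steep* if $m_i<m_{i-k}/\sqrt K$. We divide the charged levels into three classes.

*Levels that are not steep.* Here $s(v)\ge Km_i/m_{i-k}\ge\sqrt K$. These levels contribute $O(kLK^{-1/4})=O(L/k)$.

*Steep levels where $x$ is in a cluster.* Pick one steep level from each even-numbered epoch that has one. The picked levels are at least $k$ apart, so their drops by a factor of $\sqrt K$ occur on disjoint stretches of the sequence $m_i$. Each drop starts from a value at least 1. So at most $1+2\log|S|/\log K$ levels are picked, and the same holds for the odd-numbered epochs. By Lemma 3.3(2), this class contributes $O(\omega(1+L/k))$.

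*Steep levels where the cube of $x$ is not live.* Here $m_i<W$. By the same argument, each residue class modulo $k$ contains at most $2+2\log W/\log K$ such levels. Each contributes at most 1, for a total of $O(k+\log W)$.

Adding the three contributions proves the lemma. ■

Now fix a marker set satisfying (M1) and (M2). This determines which of the two query cases applies.

In Case 2, a dense cube has more than one marker. So $a>1$, which implies $3a\sqrt d\le\alpha w$. The cube $c$ contains a point of $Q$, and $c'$ contains a point outside $Q$. Every point of $c^*$ is at distance less than $3a\sqrt d$ from both. Hence $c^*\subseteq Q^+_\alpha\setminus Q^-_\alpha$, and all numbers between $\mathrm{count}(A\setminus c^*)$ and $\mathrm{count}(A\cup c^*)$ are valid. We have $\mathrm{count}(c^*)\ge2\kappa_0$. So whenever $|y-\mathrm{count}(A)|\le\kappa_0$, which has probability at least $1-\beta/4$, the returned value has error zero.

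In Case 1, each frame contributes a bias of $O(\tau)$. By Lemma 3.3(1), the released level-$i$ pieces of a frame satisfy $\sum_vs(v)\le3K$. By Theorem 2.1(f), with probability at least $1-\beta/4$ the error is
$$O\big(\tau+\varepsilon^{-1}(L\sqrt\lambda+\sqrt K\Delta)\,\ell\big),\qquad\text{where }\ell=\log(1/\beta).$$
We substitute Lemma 3.4. Since $k=\Theta(\log(1/\alpha))$, we have $\sqrt K\omega L/k=O(L\psi(\alpha))$. The inequality $\log W\le\log(K\ell)+W/(K\ell)$ gives
$$\sqrt K\,\ell\log W\le\sqrt K\,\ell\log(K\ell)+W/\sqrt K.$$
Finally, $W/\sqrt K=O(\varepsilon\tau+L\sqrt\lambda\,\ell)$ by the definition of $\kappa_0$. The theorem follows. □

## 4 Applications

Let $r_{(s)}$ be the distance from a query point $q$ to its $s$-th nearest neighbor in $P$. Huang and Yi [20, Lemma 4.1] reduce the estimation of $r_{(s)}$ to $t=O(\alpha^{-1}\log u)$ ball queries around $q$, with predetermined radii and fuzziness $\Theta(\alpha)$. If these queries all have error at most $\kappa\ge1$, the reduction returns $r$ with
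$$r_{(s)}\le r\le(1+\alpha)\,r_{(s+O(\kappa))},$$
provided $P$ has at least $s+O(\kappa)$ points. The term $O(\kappa)$ is called the rank error.

**Corollary 4.1.** *The first synopsis answers any such nearest neighbor query, with probability at least $1-\beta$, with rank error*
$$O\big(\tau+\varepsilon^{-1}L(\sqrt\lambda+\alpha^{-d/2})\log(t/\beta)\big).$$

*Proof.* The markers need to succeed only once. Apply the noise bound in the proof of Theorem 3.1 to each ball, with failure probability $\beta/(2t)$. □

## 5 Lower bounds

Throughout this section, $\alpha\le1/4$ and $N$ exceeds a sufficiently large constant. We fix an $(\varepsilon,\delta)$-DP synopsis with error $\kappa$. It is only required to answer each individual query with probability $2/3$. The proofs are in Appendices B–E.

**Theorem 5.1.** *Even if all ranges are balls, $\kappa=\Omega\big(\min\{n,\ \varepsilon^{-1}\log u,\ \varepsilon^{-1}\log(\varepsilon/\delta)\}\big)$. In particular, $\kappa=\Omega(L/\varepsilon)$.*

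**Theorem 5.2.** *Even if all ranges are balls, $\kappa=\Omega(\varepsilon^{-1}L\sqrt\lambda)$.*

**Theorem 5.3.** *There is a constant $C$ such that, if $N\ge\alpha^{-C}$, then $\kappa=\Omega(\varepsilon^{-1}L\,\psi(\alpha))$.*

Each proof hides a group of points at a random leaf of a tree, gathers evidence about that leaf on the way down, and then applies group privacy. This strategy is due to Ghazi et al. [17], and was developed for prefix sums in [4, 19]. For Theorem 5.2 we adapt the variance argument of Harrison and Leeman [19]. We apply it to nested prefix problems, and clip the errors because we have no bound on their second moment. For Theorem 5.3 we combine the strategy with Fourier reconstruction from subset sums, in the spirit of [16].

*Proof of Theorem 1.1.* Take $\beta=1/3$. By Theorem 2.2 and the hypothesis on $u$, we have $\tau=O(\varepsilon^{-1}\min\{\log u,\log(\varepsilon/\delta)\})$. Since $\log^2(1/\alpha)\le L$, we have $\alpha^{-d/2}\log(1/\alpha)\le L\psi(\alpha)$. The upper bound thus follows from Theorem 3.2, together with the synopsis that always answers 0. For large $N$, the hypothesis on $\alpha$ implies $N\ge\alpha^{-C}$, so Theorems 5.1–5.3 give the lower bound. □

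## A Proof of Lemma 3.1

*Proof.* We give one algorithm for each option in the definition of $\tau$.

**First option.** This is the partition of [14]. Scan $\mathcal U$ in order. Run AboveThreshold with parameter $\varepsilon/3$ on the number of points seen since the last marker. Whenever it fires, make the current position a marker and restart. The threshold is $2\Lambda+1/\varepsilon$, where $\Lambda=(12/\varepsilon)\ln(4u^d/\beta)$.

A fixed output $S$ divides $\mathcal U$ into stretches, and its probability is a product with one factor per stretch. Inserting a point affects one factor, by a ratio of at most $e^{\varepsilon/3}$. This proves privacy.

With probability at least $1-\beta/2$, all of the at most $2u^d$ noises have absolute value at most $\Lambda$. Then an interval without markers has at most $4\Lambda+1/\varepsilon$ points, and every stretch that ends in a marker has at least $1/\varepsilon$ points. This gives (M1) and (M2).

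**Second option.** We take interior points of consecutive blocks as in [10], with random block sizes as in [12]. Let $t=\mathrm{IP}(\gamma)+\lceil\log(1/\gamma)\rceil$. Keep each point with probability $p=\varepsilon/60$, and sort the sample. Cut it into consecutive blocks of independent sizes $g_1,g_2,\dots\in\{t,\dots,3t\}$, with $\Pr[g_i=s]\propto e^{-|s-2t|}$. Discard an incomplete last block. Run the interior point algorithm on the multiset of the $\mathrm{IP}(\gamma)$ smallest elements of each block, and let $S$ be the set of outputs.

*Privacy.* Let $Z'$ be a sorted sample $Z$ with one element inserted at position $r$. In both executions we draw a vector of $|Z'|$ block sizes. For such a vector $g$, let $T_i=g_1+\dots+g_i$, and define $i(g)$ by $T_{i(g)-1}<r\le T_{i(g)}$.

At most three blocks start in the $3t$ positions ending at $r$, and the size of a block is independent of where it starts. Hence each of the events $g_{i(g)}=t$ and $g_{i(g)}=3t$ has probability at most $3e^{-t}\le3\gamma$.

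If $g'_{i(g')}>t$, let $\Phi(g')$ be obtained by decreasing this coordinate by one. This map has three properties.

- The probabilities of $g'$ and $\Phi(g')$ are within a factor of $e$.
- Cutting $Z'$ by $g'$ and cutting $Z$ by $\Phi(g')$ produce the same complete blocks, apart from the inserted element. So at most one input to the interior point algorithm changes, and by at most one replacement.
- A vector $g$ has at most two preimages, since the changed coordinate $i$ must satisfy $T_{i-1}\le r-1\le T_i$. It has at least one preimage if $g_{i(g)}<3t$.

Summing over the size vectors shows that the probability of any output event on either sample is at most $2e^2$ times its probability on the other, plus $4\gamma$. The procedure is thus $(3,4\gamma)$-DP on the sample. By Theorem 2.1(e), it is $(\varepsilon/3,\delta)$-DP on $P$.

*Accuracy.* Divide the sorted list $P$ into short runs of $\lceil1/\varepsilon\rceil$ points. By a Chernoff bound, two consecutive short runs contain $t$ or more sampled points with probability at most $2^{-t}\le\gamma$. So except with probability $\varepsilon n\gamma$, every block spans a full short run. In that case there are at most $\varepsilon n$ blocks, and all interior point computations succeed except with probability $\varepsilon n\gamma$. An interval with $j$ markers then contains the spans of at least $j-2$ blocks. This proves (M2).

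Next, divide $P$ into long runs of $\lceil12t/p\rceil$ points. A full long run has fewer than $6t$ sampled points with probability at most $e^{-3t/2}\le\gamma$, and there are at most $\varepsilon n$ such runs. Any $6t$ consecutive sampled points include a complete block. So an interval with at least $2\lceil12t/p\rceil$ points of $P$ contains a complete block, and hence its marker. This proves (M1). The total failure probability is at most $3\varepsilon n\gamma\le\beta/2$. □

## B Proof of Theorem 5.1

Call a range $Q$ *clean* for a set $X\subseteq\mathcal U$ if no point of $X$ lies in $Q^+_\alpha\setminus Q^-_\alpha$. On data supported in $X$, a clean range has exactly one valid answer.

*Proof.* Let $H=\lfloor\log_4u\rfloor$. Identify a string $\theta\in\{0,1\}^H$ with the point
$$\Big(1+\sum_{i=1}^H3\theta_i4^{H-i},\,1,\dots,1\Big).$$
The strings with a given prefix of length $i$ lie on a line segment of length $\ell=4^{H-i}$. All other strings are at distance at least $2\ell$ from this segment. Since $\alpha\le1/4$, the ball of radius $\ell$ about the midpoint of the segment is clean, and it selects exactly the strings with that prefix.

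Let $m=\lfloor2\kappa\rfloor+1$. If $m>n$, then $\kappa\ge n/2$ and we are done. Otherwise, given a synopsis, guess that a prefix $z$ continues with 0 if the answer for $z0$ exceeds $m/2$, and with 1 otherwise. *Accept* a string if at least $0.6H$ of its bits agree with the guesses for the preceding prefixes.

Let $\theta$ be uniformly random. If $P$ consists of $m$ copies of $\theta$, then each guess along $\theta$ is wrong with probability at most $1/3$. By Markov's inequality, $\theta$ is accepted with probability at least $1/6$. If $P=\emptyset$, the guesses are independent of $\theta$. By Hoeffding's inequality, $\theta$ is then accepted with probability at most $e^{-H/50}$. Theorem 2.1(c) gives
$$1/6\le e^{\varepsilon m}\big(e^{-H/50}+\delta/\varepsilon\big).$$
Hence $\varepsilon m\ge\min\{H/50,\ln(\varepsilon/\delta)\}-\ln12$. Both $u$ and $\varepsilon/\delta$ are at least $N$, which is large, so the theorem follows. □

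## C A decoding lemma

The remaining two proofs share the following setting. A set $X\subseteq\mathcal U$ with $|X|\le N^{1/4}$ is the leaf set of a tree in which nodes of equal depth have equally many children. We designate $D$ of the depths as *steps*, and nodes at these depths have at least 16 children. We have a finite family $\mathcal Q$ of ranges that are clean for $X$. For $\theta\in X$, the vector $a_\theta\in\{0,1\}^{\mathcal Q}$ indicates the ranges containing $\theta$.

For a parameter $R\ge2$, put $m=\lfloor2\kappa/R\rfloor+1$, so that $\kappa+m\le Rm$. Let $\phi$ clip a real number to $[-\kappa-m,\kappa+m]$. Then
$$|\phi|\le Rm,\qquad0\le\phi(z+m)-\phi(z)\le m,\qquad\phi(z+m)-\phi(z)=m\ \text{ if }|z|\le\kappa.\tag{3}$$

A *rule* maps a vector $r\in\mathbb R^{\mathcal Q}$ and a node at a step to a list of children of that node. It *succeeds* for $\theta$ at a step if the list at the ancestor of $\theta$ contains the child leading to $\theta$, and contains at most one eighth of the children. A random vector $\xi\in\mathbb R^{\mathcal Q}$ is *admissible* if $\Pr[|\xi_Q|>\kappa]\le2^{-10}$ for each $Q$.

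**Lemma C.1.** *Let $D$ exceed a sufficiently large constant. Suppose there is a rule such that, for every admissible $\xi$ and an independent uniform $\theta\in X$, the expected number of successful steps on $r=\xi+ma_\theta$ is at least $2D/3$. Then $\kappa=\Omega(RD/\varepsilon)$.*

*Proof.* It suffices to show $\varepsilon m=\Omega(D)$, since then $m\ge2$ and $\kappa\ge Rm/4$. If $m|X|^2>n$, then $\varepsilon m>\sqrt N\ge|X|\ge2^D$. So assume $m|X|^2\le n$.

Let $\mathcal M$ answer each range in $\mathcal Q$ by the median over $c$ independent copies of the synopsis. It is $(c\varepsilon,c\delta)$-DP, and for a suitable constant $c$ its error vector is admissible. For $x\in\{0,\dots,|X|\}^X$, let $P_x$ contain $mx_\theta$ copies of each $\theta\in X$. Let $y(x)=m\sum_\theta x_\theta a_\theta$ be its vector of true answers. Draw $x$ uniformly from $\{1,\dots,|X|\}^X$, and put $\xi=\mathcal M(P_x)-y(x)$.

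Define a distribution $\pi(\cdot\mid r)$ on $X$ by descending from the root. At a step with a nonempty list, choose uniformly from the list with probability $1/2$, and uniformly from all children otherwise. At all other nodes, choose a uniform child. Compared with a uniform descent, a successful step multiplies the probability of reaching $\theta$ by at least 4, and any other step by at least $1/2$. By Jensen's inequality,
$$\sum_{\theta\in X}\mathsf E\,\pi(\theta\mid\xi+ma_\theta)\ge4^{2D/3}\,2^{-D/3}=2^D.$$

Now fix $\theta$, and let $x'$ be $x$ with coordinate $\theta$ decreased by one. Then $\xi+ma_\theta=\mathcal M(P_x)-y(x')$. By Theorem 2.1(c),
$$\mathsf E\,\pi(\theta\mid\xi+ma_\theta)\le e^{c\varepsilon m}\Big(\mathsf E\,\pi\big(\theta\mid\mathcal M(P_{x'})-y(x')\big)+cm\delta\Big).$$
The distribution of $x'$ is pointwise at most $(1+1/|X|)^{|X|}\le3$ times the uniform distribution on $\{0,\dots,|X|\}^X$, and the latter does not depend on $\theta$. Summing over $\theta$ therefore gives
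$$2^D\le e^{c\varepsilon m}(3+cm|X|\delta)\le(3+c)\,e^{c\varepsilon m},$$
where we used $\delta\le1/n$. Thus $\varepsilon m=\Omega(D)$. □

## D Proof of Theorem 5.2

*Proof.* If $\lambda$ is bounded by a constant, Theorem 5.1 suffices. Otherwise, let $b=16^y$ be the largest power of 16 not exceeding $\min\{N^{1/4},(\log u)/L\}$, so that $y=\Omega(\lambda)$. Let $T=\lfloor L/(16y)\rfloor\ge1$ and $X=[b]^T$. Then $|X|\le N^{1/4}$. Reading each letter as $y$ digits in base 16 makes $X$ the leaf set of a 16-ary tree with $D=yT\ge L/32$ steps. Put $R=\sqrt y/128\ge2$.

To place $X$ in $\mathcal U$, encode the letter $j$ as $0^{b-j}1$. Concatenate the codes of a word and pad with zeros to length $H$, which is possible because $bT\le(\log u)/16\le H$. Then apply the embedding of Appendix B. For a word $z$ of length less than $T$ and for $j\in[b]$, consider the words that begin with $z$ and whose next letter is at most $j$. These are exactly the words whose code begins with the code of $z$ followed by $0^{b-j}$. So they are selected by a clean ball, which we denote by $(z,j)$.

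A node of the tree is a word $z$ together with an interval $I\subseteq[b]$ of candidates for the next letter. Its children are the 16 equal parts $I_1,\dots,I_{16}$ of $I$. Let $\mu_r(I)$ be the average of $\phi(r_{(z,j)})$ over $j\in I$. Our rule finds the first index $s$ with $\mu_r(I_s)-\mu_r(I_1)>m/4$, taking $s=17$ if there is none. It lists those of $I_{s-1}$ and $I_s$ that exist.

Suppose that $\theta$ begins with $z$ and that its next letter lies in $I_i$. We claim that the rule succeeds under three conditions:

1. $i\ge2$;
2. in each child, at most a quarter of the indices $j$ have $|\xi_{(z,j)}|>\kappa$;
3. each child $I_l$ satisfies $|\mu_\xi(I_l)-\mu_\xi(I)|\le m/8$.

Indeed, $r$ equals $\xi$ on the children before $I_i$, and equals $\xi+m$ on those after it. By (3), the difference $\mu_r(I_l)-\mu_r(I_1)$ is at most $m/4$ for $l<i$, and at least $3m/4-m/4=m/2$ for $l>i$. Hence $s\in\{i,i+1\}$, as claimed.

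The first condition fails with probability $1/16$. By Markov's inequality, the second fails with probability at most $16\cdot4\cdot2^{-10}=1/16$. For the third, fix $\xi$ and $z$. As the $y$ digits of the next letter are revealed, $\mu_\xi(I)$ is a martingale bounded by $Rm$. Its expected squared increments therefore sum to at most $R^2m^2$. At a node where the third condition fails, the conditional expected squared increment is at least $m^2/1024$. So the expected number of such steps within one letter is at most $1024R^2=y/16$.

The expected number of successful steps is thus at least $13D/16$. Lemma C.1 gives $\kappa=\Omega(\varepsilon^{-1}L\sqrt\lambda)$. □

## E Proof of Theorem 5.3

*Proof.* By Theorem 5.1, we may assume that $\alpha$ is below a sufficiently small constant. We first state a sufficient condition, in the setting of Appendix C.

**Lemma E.1.** *Suppose that at each step the children are partitioned into groups of size $M\ge2^{16}$, with siblings in the same group. Suppose also that, for every subset of a group, some clean range selects exactly the leaves below that subset. If $D$ exceeds a sufficiently large constant, then $\kappa=\Omega(D\sqrt M/\varepsilon)$.*

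*Proof.* Put $R=\sqrt M/128$. Given a node at a step, consider the group containing its children. Index the ranges of this group by $s\in\{0,1\}^M$, and define the Fourier coefficients
$$F_r(j)=2^{-M}\sum_s\phi(r_s)(2s_j-1).$$
Our rule lists the children $j$ of the node that have $F_r(j)>m/4$.

Call a member $j$ of the group *noisy* if $|F_\xi(j)|\ge m/8$. Bessel's inequality gives $\sum_jF_\xi(j)^2\le R^2m^2$. So at most $64R^2=M/256$ members are noisy.

Let $i$ be the child leading to $\theta$, so that $r_s=\xi_s+ms_i$. Except with probability $2^{-7}$, at most one eighth of the vectors $s$ have $|\xi_s|>\kappa$. In that case, (3) gives
$$\Big|F_r(j)-F_\xi(j)-\frac m2\mathbf 1[j=i]\Big|\le\frac m8\qquad\text{for all }j.$$
The list then contains $i$ unless $i$ is noisy, and every other listed child is noisy.

Given $\xi$ and the group, $i$ is uniform in the group. So $i$ is noisy with probability at most $1/256$. By Markov's inequality, more than a sixteenth of the children of its parent are noisy with probability at most $1/16$. Since the parent has at least 16 children, the rule succeeds outside these three events. Their total probability is less than $1/3$, so Lemma C.1 applies. ■

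It remains to construct $X$. In both constructions, the empty subset is selected by any range far from $\mathcal U$.

**The case $d\ge2$.** Let $q=\lfloor1/(4\sqrt d\,\alpha)\rfloor$, $M=q^d$, and $D=\lfloor L/(4d\log(4q))\rfloor$. The hypothesis $N\ge\alpha^{-C}$ makes $D$ large. Let $X$ consist of the points
$$(1,\dots,1)+\sum_{i=1}^D4c_i(4q)^{D-i},\qquad c_1,\dots,c_D\in\{0,\dots,q-1\}^d.$$
Then $X\subseteq\mathcal U$ and $|X|\le N^{1/4}$. The prefixes of $(c_1,\dots,c_D)$ form an $M$-ary tree, and we take its sets of siblings as the groups.

The leaves below a node of depth $i$ lie in a box of side $\ell=(4q)^{D-i}$. The boxes of distinct nodes of this depth are at $\ell_\infty$-distance at least $3\ell$. Given a set of siblings, enlarge their boxes by $\ell$ on every side and take the union. Its diameter satisfies $w\le4q\ell\sqrt d$, so $\alpha w\le\ell$ and the range is clean. Lemma E.1 gives $\kappa=\Omega(\varepsilon^{-1}L\,\alpha^{-d/2}/\log(1/\alpha))$.

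**The case $d=1$.** Here narrower gaps allow many more steps. Let $j$ be the largest integer with $j2^j\le1/(24\alpha)$. Put
$$M=2^j=\Theta\Big(\frac1{\alpha\log(1/\alpha)}\Big),\qquad D=\Big\lfloor\frac{L/4-j}4\Big\rfloor=\Omega(L).$$
Start from the real interval $[1,u]$. In each of $j+4D\le L/4$ rounds, remove the open middle $1/j$ fraction of every interval. After round $i$, the intervals have length
$$\ell_i=(u-1)\,2^{-i}(1-1/j)^i\ge(u-1)\,4^{-i}\ge1,$$
and they are at least $\ell_i/j$ apart. Let $X$ contain one integer from each final interval, so that $|X|\le N^{1/4}$.

In our tree, the children of the root are the intervals of round $j$. Every four subsequent rounds form one step with 16 children. A group consists of the $M$ intervals of a round $i$ that lie inside one interval of round $i-j$. Since $j\ge4$, siblings belong to the same group.

Given a subset of a group, enlarge its intervals by $\eta=\ell_i/(3j)$ on both sides and take the union. Since $(1-1/j)^{-j}\le4$, its diameter satisfies $w\le2\ell_{i-j}\le8\cdot2^j\ell_i$. Hence $\alpha w\le\eta$. All unselected points of $X$ are at distance at least $2\eta$ from the union, so the range is clean. Lemma E.1 gives $\kappa=\Omega\big(\varepsilon^{-1}L\,(\alpha\log(1/\alpha))^{-1/2}\big)$. □
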